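# Aggregated Smooth Tests of Independence Are Minimax up to a Factor $n^{o(1)}$ for Every Alternative with Given Marginals

Claude

*Autonomous unpublished manuscript*

Independence of a random element and an event is tested from i.i.d. pairs, against alternatives with a given law $\mathbb Q$ of the element and a given probability $p$ of the event. Suppose that some test detects a set of such alternatives from $n$ pairs. We prove that, for every $\varepsilon>0$, a Bonferroni combination of finitely many Neyman-type smooth tests, chosen according to the set, detects it from $C(\varepsilon,p)n^{1+\varepsilon}$ pairs. Consequently, for every class of $\mathbb Q$-integrable functions, a convex hull condition determines the minimax separation rate up to a factor $n^{o(1)}$. No entropy condition is imposed.

*Keywords: test of independence, minimax separation rate, smooth tests, metric entropy, convex functions of Gaussian vectors.*

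## 1. Introduction and preliminaries

Let $(X_k,\delta_k)$, $k\geqslant1$, be independent and identically distributed. Here $X_k$ has law $\mathbb Q$ on a measurable space $(\mathfrak X,\mathcal B)$, and $\delta_k$ is the indicator of an event $A_k$ of probability $p\in(0,1)$. The hypothesis $\mathcal H$ states that $X_k$ and $A_k$ are independent. Put
$$h(x)=P(A_k\mid X_k=x)-p,\qquad \Lambda f=\operatorname{cov}(\delta_k,f(X_k))=\mathbb Q(fh),\qquad \|\Lambda\|_{\mathcal F}=\sup_{f\in\mathcal F}|\Lambda f| .$$
For given $\mathbb Q$ and $p$, the possible laws $\mathbb P_h$ of a pair are indexed by the functions $h$ with $\mathbb Qh=0$ and $-p\leqslant h\leqslant1-p$. The hypothesis $\mathcal H$ means $h=0$.

Abdushukurov and Kakadjanova [1] showed that under $\mathcal H$ the normalized sequential empirical version of $\Lambda$ converges to a Kiefer–Müller field, provided that $\mathcal F$ has a finite bracketing entropy integral. For such classes, dependence of size $\|\Lambda\|_{\mathcal F}\asymp n^{-1/2}$ can be detected. We consider the statistical questions behind their theorem. How small a dependence can be detected when $\mathcal F$ is arbitrary, and which statistics are needed?

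**Definition 1.1.** A set $\Theta$ of functions $h$ as above is *$n$-testable* if some test based on $n$ pairs rejects with probability at most $1/4$ under $\mathbb P_0$ and at least $3/4$ under every $\mathbb P_h$, $h\in\Theta$. The test may be randomized and may depend on $\mathbb Q$, $p$ and $\Theta$. The *separation rate* of $\mathcal F\subset\mathcal L_1(\mathbb Q)$ is
$$r_n(\mathcal F)=\inf\big\{r>0:\ \{h:\|\Lambda\|_{\mathcal F}\geqslant r\}\ \text{is } n\text{-testable}\big\}.$$

**Definition 1.2.** A *library* in a real Hilbert space with norm $|\cdot|$ is a finite or infinite sequence $\mathcal V=(V_j)$ of subspaces of finite dimensions $d_j\geqslant1$. With $\Pi_j$ the orthogonal projection onto $V_j$, set
$$w(d,\ell)=\sqrt{d\ell}+\ell,\qquad \ell_j=1+\log j,\qquad w_j=w(d_j,\ell_j),\qquad \|h\|_{\mathcal V}=\sup_j\frac{|\Pi_jh|}{\sqrt{w_j}}. \tag{1}$$
Let $\operatorname{co}(\mathcal V)$ be the convex hull of the balls $\{f\in V_j:|f|^2\leqslant1/w_j\}$. Its support function is $\|\cdot\|_{\mathcal V}$.

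A Bonferroni combination of quadratic tests on subspaces $V_j\subset\mathcal L_2(\mathbb Q)$ detects $h$ as soon as $n\|h\|_{\mathcal V}^2$ is large (Theorem 2.1). Our main result, Theorem 4.2, is a converse. For every $\varepsilon>0$ and **every** $n$-testable set $\Theta$ there is a finite library with
$$n\|h\|_{\mathcal V}^2\geqslant c_\varepsilon\,p(1-p)\,n^{-\varepsilon}\qquad\text{for all }h\in\Theta .$$
Thus no statistic, of whatever order, saves a power of the sample size over aggregated quadratic ones.

Let $\mathbb B_1$ be the unit ball of $\mathcal L_1(\mathbb Q)$, and let $\mathbb R$ stand for the constant functions. Theorem 5.1 deduces that for fixed $p$ the rate $r_n(\mathcal F)$ equals, up to a factor $n^{o(1)}$,
$$\rho_n(\mathcal F)=\inf\big\{r>0:\ \mathcal F\subset\mathbb R+r\mathbb B_1+r\sqrt n\,\operatorname{co}(\mathcal V)\ \text{ for some library }\mathcal V\text{ in }\mathcal L_2(\mathbb Q)\big\}. \tag{2}$$

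Quadratic tests on a subspace go back to Neyman [2]. Their aggregation and the weights (1) are known from Baraud, Huet and Laurent [3]; see also [4, 5]. Optimality of such tests has been proved for particular alternatives, notably smoothness classes, by constructing a prior for each case [3–6]. For combinatorial alternatives, general upper and lower bounds are given in [7]. For arbitrary alternatives there are variational descriptions in terms of mixtures: the Le Cam–Kraft theorem and its extension [8], and a recent comparison of the Gaussian affinity with the least second moment of a likelihood ratio [9, Theorem 2]. These do not reduce tests to quadratic ones, and we do not use them. We know of no earlier result showing that quadratic statistics suffice for arbitrary alternatives. Formula (2) is an analogue for testing of Talagrand's convex hull description of bounded Gaussian processes [10], which corresponds to $d_j=1$.

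The results have three limitations. The library depends on $\mathbb Q$ and $\Theta$, although the level of the resulting test holds for all marginals. It may be exponentially large, and we give no efficient construction. Finally, the constants $c_\varepsilon$ are not explicit.

Throughout, $c_\varepsilon,C_\varepsilon$ are positive constants depending only on $\varepsilon\in(0,1]$. For matrices and tensors, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Hilbert–Schmidt product and norm. The operator norm is $\|\cdot\|_{\rm op}$, and $\preceq$ is the semidefinite order. The letter $Z$ denotes a standard Gaussian vector, and $\mathrm{KL}$ is relative entropy.

## 2. Aggregated smooth tests of independence

The test of this section combines the aggregation of [3] with sample splitting and studentization as in [11]. Let $n\geqslant4$, $m=\lfloor n/4\rfloor$, and
$$\zeta_i(f)=\tfrac12(\delta_{2i-1}-\delta_{2i})\big(f(X_{2i-1})-f(X_{2i})\big),\qquad \bar\zeta(f)=\frac1m\sum_{i=1}^m\zeta_i(f).$$
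Fix a library in $\mathcal L_2(\mathbb Q)$ and, in each $V_j$, an orthonormal basis $(e_{ja})_a$ of real-valued measurable functions. Define
$$\hat f_j=\sum_a\bar\zeta(e_{ja})e_{ja},\qquad L_j=\sum_{i=m+1}^{2m}\zeta_i(\hat f_j),\qquad U_j=\sum_{i=m+1}^{2m}\zeta_i(\hat f_j)^2 .$$
The *aggregated smooth test* rejects $\mathcal H$ if
$$L_j>\sqrt{2x_jU_j}\ \text{ for some }j,\qquad x_j=\log\frac{j(j+1)}{\alpha}. \tag{3}$$

**Theorem 2.1.** *Let $\alpha,\beta\in(0,1)$. Under $\mathcal H$, whatever the true marginals, test (3) rejects with probability at most $\alpha$. Under $\mathbb P_h$ it rejects with probability at least $1-\beta$ if*
$$n\|h\|_{\mathcal V}^2\geqslant400\,\beta^{-1}\log(e/\alpha). \tag{4}$$

*Proof.* Under $\mathcal H$, interchanging $\delta_{2i-1}$ and $\delta_{2i}$ preserves the law of the sample. Hence, given $\hat f_j$, the terms of $L_j$ are independent and symmetric. Condition also on their absolute values. Hoeffding's inequality bounds the probability of the $j$-th event in (3) by $e^{-x_j}$, and these bounds sum to at most $\alpha$.

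Put $b=\beta^{-1}\log(e/\alpha)$. By (4) and $m\geqslant n/8$, there is $j$ with $y:=m|\Pi_jh|^2>48bw_j$. We have $E\zeta_i(f)=\mathbb Q(fh)$, $E\zeta_i(f)^2\leqslant\mathbb Qf^2$ and $\mathbb Q(\hat f_jh)=\bar\zeta(\Pi_jh)$. It follows that $mE|\hat f_j|^2\leqslant y+d_j$, and
$$EL_j=y,\qquad \operatorname{var}L_j\leqslant2y+d_j,\qquad EU_j\leqslant y+d_j .$$
By the Chebyshev and Markov inequalities, with probability at least $1-\beta$,
$$L_j-\sqrt{2x_jU_j}\geqslant y-2(1+\sqrt{x_j})\sqrt{(y+d_j)/\beta}.$$
Since $(1+\sqrt{x_j})^2\leqslant6\ell_j\log(e/\alpha)$, the right side is positive if $y^2>24b\ell_j(y+d_j)$. This follows from $y>48bw_j$. □

## 3. Convex functions of a Gaussian vector

The converse to Theorem 2.1 rests on a property of convex functions. If their Hermite expansion has bounded average degree, then a non-negligible part of it lies in degrees one and two. We first need two lemmas on tensors.

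For a matrix $M$ with singular values $s_i$, let
$$e(M,\tau)=\Big(\sum_{s_i>\tau}s_i^2\Big)^{1/2},\qquad \Delta(M,\tau)=\Big(\sum_i(s_i-\tau)_+^2\Big)^{1/2}.$$
Then $\Delta(M,\tau)$ is the Hilbert–Schmidt distance from $M$ to the ball $\{\|\cdot\|_{\rm op}\leqslant\tau\}$. It does not increase when $M$ is multiplied by an orthogonal projection, and
$$e(M,2\tau)\leqslant2\Delta(M,\tau)\leqslant2e(M,\tau). \tag{5}$$
For $W\in(\mathbb R^N)^{\otimes j}$ and $S\subset[j]=\{1,\dots,j\}$, let $W_S$ be $W$ written as a matrix whose rows carry the indices in positions $S$ and whose columns carry the others. Replacing $S$ by its complement transposes this matrix.

The first lemma is a truncated form of the iterated noncommutative Khinchin inequality (cf. [12]).

**Lemma 3.1.** *Let $u\ne v$ be in $[j]$. Contract the other positions of $W$ with independent standard Gaussian vectors, obtaining a matrix $M$ with row position $u$ and column position $v$. Then for $\tau>0$ and $q\geqslant1$,*
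$$\big(E\Delta(M,q^{j-2}\tau)^2\big)^{1/2}\leqslant4^j\Big(\max_{S:\,u\in S,\,v\notin S}\Delta(W_S,\tau)+\|W\|/q\Big).$$

*Proof.* First consider $M=\sum_ig_iM_i$, with rectangular matrices $M_i$ and independent standard normal $g_i$. Let $M^{\rm r}$ and $M^{\rm c}$ be the block row and the block column formed by the $M_i$. Let $P$ and $P'$ be the spectral projections of $\sum M_iM_i^T$ and $\sum M_i^TM_i$ for the interval $[0,4\tau^2]$. Put $\tilde M_i=PM_iP'$ and $\tilde M=PMP'$. Then
$$E\|M-\tilde M\|^2\leqslant e(M^{\rm r},2\tau)^2+e(M^{\rm c},2\tau)^2 .$$
Wick's formula gives
$$E\operatorname{tr}(\tilde M\tilde M^T)^2=\operatorname{tr}\Big(\sum_i\tilde M_i\tilde M_i^T\Big)^2+\operatorname{tr}\Big(\sum_i\tilde M_i^T\tilde M_i\Big)^2+\sum_{i,k}\operatorname{tr}(\tilde M_i\tilde M_k^T)^2 .$$
Each of the first two terms is at most $4\tau^2\sum\|M_i\|^2$. The third is at most $\sum_{i,k}\|\tilde M_i\tilde M_k^T\|^2$, which equals the second. Also $\Delta(\tilde M,q\tau)^2\leqslant(q\tau)^{-2}\operatorname{tr}(\tilde M\tilde M^T)^2$. With (5) this yields
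$$\big(E\Delta(M,q\tau)^2\big)^{1/2}\leqslant2\Delta(M^{\rm r},\tau)+2\Delta(M^{\rm c},\tau)+\frac4q\Big(\sum_i\|M_i\|^2\Big)^{1/2}. \tag{6}$$

Now contract the positions one at a time, obtaining tensors $W^{(r)}$ with $E\|W^{(r)}\|^2=\|W\|^2$. Let $b_r$ be the maximum of $(E\Delta(W^{(r)}_S,q^r\tau)^2)^{1/2}$ over sets $S$ of remaining positions that contain $u$ but not $v$. Applied conditionally, (6) gives $b_{r+1}\leqslant4b_r+4\|W\|/q$. The lemma follows. □

**Lemma 3.2.** *Suppose that all nonzero singular values of $W_B$ are at least $\sigma>0$. For $S\subset[j]$ put $I=B\cap S$ and $J=[j]\setminus(B\cup S)$. Then*
$$\Delta(W_S,4\tau_1\tau_2/\sigma)\leqslant2\Delta(W_I,\tau_1)+2\Delta(W_J,\tau_2).$$

*Proof.* Write the singular value decomposition of $W_B$ as $W=\sum_ks_k\,a_k\otimes b_k$. Regard $a_k$ as a matrix with row positions $I$ and column positions $B\setminus S$. Regard $b_k$ as a matrix with row positions $S\setminus B$ and column positions $J$. In terms of Kronecker products, $W_S=\sum s_k\,a_k\otimes b_k$. By orthonormality,
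$$W_IW_I^T=\sum_ks_k^2a_ka_k^T,\qquad W_JW_J^T=\sum_ks_k^2b_k^Tb_k .$$
Let $P$ and $P'$ be the spectral projections of these two matrices for $[0,4\tau_1^2]$ and $[0,4\tau_2^2]$. The matrix
$$\tilde W_S=\sum_k(s_kPa_k\otimes\mathrm{Id})(\mathrm{Id}\otimes b_kP')$$
lies within $e(W_I,2\tau_1)+e(W_J,2\tau_2)$ of $W_S$. It is the product of a block row and a block column, so
$$\|\tilde W_S\|_{\rm op}\leqslant\Big\|\sum_ks_k^2Pa_ka_k^TP\Big\|_{\rm op}^{1/2}\Big\|\sum_kP'b_k^Tb_kP'\Big\|_{\rm op}^{1/2}\leqslant2\tau_1\cdot\frac{2\tau_2}\sigma .$$
It remains to use (5). □

**Theorem 3.1.** *For $K\geqslant1$ and $\varepsilon\in(0,1]$ there is $R_0=R_0(K,\varepsilon)$ with the following property. Let $R\geqslant R_0$, and let $F$ be a smooth convex function on any $\mathbb R^N$ whose derivatives of each positive order are bounded. If*
$$E|\nabla F(Z)|^2=1,\qquad E\|\nabla^2F(Z)\|^2\leqslant K,\qquad \operatorname{tr}\nabla^2F\leqslant R\ \text{ everywhere},$$
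*then*
$$|E\nabla F(Z)|^2+\|E\nabla^2F(Z)\|^2\geqslant R^{-\varepsilon}. \tag{7}$$

Step 3 of the proof adapts to tensors the uncrossing of minimum cuts of Gomory and Hu [13]. Its outcome is an analogue of a pendant pair of a symmetric submodular function [14].

*Proof.* Suppose that (7) fails for a sequence of functions with $R\to\infty$. All objects below depend on the index of this sequence, which we suppress. We pass to subsequences finitely many times.

*Step 1: a large Hermite coefficient.* Let $T_j=E\nabla^jF(Z)$. This is a symmetric tensor, and Parseval's identity gives
$$\sum_{j\geqslant1}\frac{\|T_j\|^2}{(j-1)!}=1,\qquad \sum_{j\geqslant1}(j-1)\frac{\|T_j\|^2}{(j-1)!}\leqslant K .$$
The terms with $j\leqslant2K+1$ contribute at least $1/2$ to the first sum. Since $\|T_1\|,\|T_2\|\leqslant R^{-\varepsilon/2}$, we may fix $j\geqslant3$ such that the norm of $T=T_j$ stays bounded away from zero and infinity.

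Set $\lambda=R^{\varepsilon/(4j)}$. Call a sequence of matrices $M$ *$\tau$-flat* if $\Delta(M,c\tau)\to0$ for some constant $c$. Say that $S$ *splits* $B$ if $B\cap S$ and $B\setminus S$ are both nonempty.

*Step 2: an identity.* Let $W$ be the image of $T$ under an orthogonal projection, so that $\langle W,T\rangle=\|W\|^2$. Suppose that $W_S$ is $\tau$-flat for every $S$ splitting $\{u,v\}$. Form $M$ as in Lemma 3.1 from vectors $g_1,\dots,g_{j-2}$, and put
$$\Gamma=\nabla^2F\big((g_1+\dots+g_{j-2})/\sqrt{j-2}\big).$$
Gaussian integration by parts in each $g_i$ and the symmetry of $T$ give $\langle W,T\rangle=c_jE\langle M,\Gamma\rangle$, where $c_j=(j-2)^{(j-2)/2}$.

Let $M^\circ$ be $M$ with its singular values capped at $\lambda\tau$. Apply Lemma 3.1 with threshold $c\tau$ and $q=(\lambda/c)^{1/(j-2)}\to\infty$. It shows that $E\|M-M^\circ\|^2\to0$. Since $E\|\Gamma\|^2\leqslant K$,
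$$\|W\|^2=c_jE\langle M^\circ,\Gamma\rangle+o(1),\qquad \|M^\circ\|_{\rm op}\leqslant\lambda\tau. \tag{8}$$

*Step 3: descent.* Call $(B,W)$ a *stage* if $B\subset[j]$, $|B|\geqslant2$, and the following two conditions hold.

(a) $W$ is the image of $T$ under an orthogonal projection acting on the positions outside $B$, and $\liminf\|W\|>0$.

(b) Whenever $W_I$ is $\tau$-flat for all nonempty $I\subsetneq B$, the matrix $W_S$ is $\lambda^{j-|B|}\tau$-flat for all $S$ splitting $B$.

The pair $([j],T)$ is a stage. Given a stage, consider the finite grid of thresholds $\tau=\lambda^i$, $-\lceil8j/\varepsilon\rceil\leqslant i\leqslant1$. We may assume that $e(W_I,\tau)$ converges for each of them and each nonempty $I\subsetneq B$. For $\tau=\lambda$ all these limits are zero.

The smallest threshold is at most $R^{-2}$, and there the limits cannot all be zero. Otherwise (b) and (8), with any distinct $u,v\in B$, would give
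$$\|W\|^2\leqslant c_j\lambda^jR^{-2}\,E\operatorname{tr}\Gamma+o(1)\to0,$$
where we used $\Gamma\succeq0$. This contradicts (a).

Let $\sigma$ be the largest threshold such that $\lim e(W_{B'},\sigma)>0$ for some nonempty $B'\subsetneq B$. All the $W_I$ above are then $\lambda\sigma$-flat. By (b) and $|B'|\leqslant|B|-1$,
$$W_S\ \text{ is }\ \lambda^{j-|B'|}\sigma\text{-flat for every }S\text{ splitting }B. \tag{9}$$

Obtain $W'$ from $W$ by keeping only the singular values of $W_{B'}$ that exceed $\sigma$. Let $P$ and $P'$ be the projections onto the spans of the corresponding left and right singular vectors. Then $W'_{B'}=PW_{B'}=W_{B'}P'$. The range of $P'$ lies in the range of the projection from (a), extended by the identity on the positions $B\setminus B'$. Hence $W'_{B'}=T_{B'}P'$, and $(B',W')$ satisfies (a).

Choose $v\in B\setminus B'$. If $v\in J$ and $J\cap B'=\varnothing$, then $J$ splits $B$, and $W'_J$ is $W_J$ multiplied on the right by a projection. By (9),
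$$W'_J\ \text{ is }\ \lambda^{j-|B'|}\sigma\text{-flat whenever }v\in J\subset[j]\setminus B'. \tag{10}$$

Suppose that $|B'|\geqslant2$. To check (b) for $(B',W')$, let $S$ split $B'$. Passing to the complement if necessary, assume that $v\notin S$. Apply Lemma 3.2 to $W'$ and $B'$. The set $I=B'\cap S$ is a nonempty proper subset of $B'$, and $J=[j]\setminus(B'\cup S)$ is covered by (10). So if $W'_I$ is $\tau$-flat, then $W'_S$ is $\lambda^{j-|B'|}\tau$-flat. Thus $(B',W')$ is a stage with a smaller set, and we repeat the construction.

*Step 4: the contradiction.* The descent ends with a singleton $B'=\{u\}$. By (10), identity (8) applies to $W'$, $u$ and $v$ with $\tau=\lambda^{j-1}\sigma$. The projection $P$ is nonrandom, has rank at most $\|T\|^2/\sigma^2$, and satisfies $M^\circ=PM^\circ$. Since $\Gamma\succeq0$,
$$\langle M^\circ,\Gamma\rangle=\langle M^\circ\Gamma^{1/2},P\Gamma^{1/2}\rangle\leqslant\langle(M^\circ)^TM^\circ,\Gamma\rangle^{1/2}\langle P,\Gamma\rangle^{1/2}.$$
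Moreover,
$$E\langle(M^\circ)^TM^\circ,\Gamma\rangle\leqslant\lambda^j\sigma\|T\|\sqrt K,\qquad E\langle P,\Gamma\rangle=\langle P,T_2\rangle\leqslant\sigma^{-1}\|T\|R^{-\varepsilon/2}.$$
The product of these bounds is $O(R^{-\varepsilon/4})$. By the Cauchy–Schwarz inequality and (8), $\|W'\|\to0$, contrary to (a). □

## 4. Every testable alternative admits a library

Let $\pi$ be a finitely supported probability measure on a Hilbert space. We work in the span of its support. For $\theta\sim\pi$ independent of $Z$, let $D_\pi(t)$ be the relative entropy of the law of $\sqrt t\,\theta+Z$ with respect to the law of $Z$.

**Lemma 4.1.** *Let $R\geqslant1$, let $|\theta|^2\leqslant R$ on the support of $\pi$, and let $D_\pi(1)\geqslant1/2$. Then for each $\varepsilon\in(0,1]$ there are an orthogonal projection $\Pi$ of rank $d\geqslant1$ and an integer $\ell\geqslant1$ such that*
$$\pi\big\{|\Pi\theta|^2>c_\varepsilon R^{-\varepsilon}w(d,\ell)\big\}>e^{-\ell}.$$

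*Proof.* Since $R$ may be enlarged, it suffices to prove the statement with $c_\varepsilon=1$ for $R$ large in terms of $\varepsilon$. Put $\gamma=\varepsilon/10$ and $K=4^{1/\gamma}$. Assume, to the contrary, that for all $\Pi$ and all integers $\ell\geqslant1$,
$$\pi\big\{|\Pi\theta|^2>R^{-\varepsilon}w(\operatorname{rank}\Pi,\ell)\big\}\leqslant e^{-\ell}. \tag{11}$$
We shall find two noisy copies of $\theta$ that share little information but have correlated posterior moments, and show that (11) excludes this.

*Step 1: choice of the noise level.* Let $a(t)=E|E[\theta\mid\sqrt t\,\theta+Z]|^2$. We use the known identities [15, 16]
$$D_\pi(t)=\frac12\int_0^ta(s)\,ds,\qquad a'(t)=E\|\operatorname{Cov}(\theta\mid\sqrt t\,\theta+Z)\|^2 .$$
Thus $a$ is nondecreasing, $a(1)\geqslant1$ and $a\leqslant R$.

Let $i\geqslant0$ be the least integer with $a(4^{i+1})\leqslant Ka(4^i)$. Then $K^i\leqslant R$, so $t=4^i\leqslant R^\gamma$. By the mean value theorem, $a'(s)\leqslant Ka(t)/t$ for some $s\in[t,2t]$. With $k=sa(s)\geqslant1$ we obtain
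$$s^2a'(s)\leqslant2Kk,\qquad D_\pi(2s)\leqslant sa(4t)\leqslant Kk .$$

Put $\xi=\sqrt s\,\theta$, $Y=\xi+Z$ and $Y'=\xi+Z'$, with an independent standard Gaussian $Z'$. The function
$$F(y)=\log E\exp\big(\langle\xi,y\rangle-|\xi|^2/2\big)$$
is convex and has bounded derivatives of each positive order. Its gradient and Hessian give the posterior moments
$$m=\nabla F(Y)=E[\xi\mid Y],\qquad \Gamma=\nabla^2F(Y)=\operatorname{Cov}(\xi\mid Y).$$
Define $m'$ and $\Gamma'$ in the same way from $Y'$. For large $R$,
$$E|m|^2=k,\qquad E\|\Gamma\|^2\leqslant2Kk,\qquad \operatorname{tr}\nabla^2F\leqslant sR\leqslant R^2/2. \tag{12}$$
The mutual information of $Y$ and $Y'$ is at most the relative entropy of their joint law with respect to any product law. For the law of $(Z,Z')$ that entropy equals $D_\pi(2s)$, by sufficiency of $Y+Y'$. Hence
$$I(Y;Y')\leqslant Kk. \tag{13}$$

*Step 2: the posterior moments are correlated.* Let $k_\xi=E[|m|^2\mid\xi]$, $\bar m=E[m\mid\xi]$ and $\bar\Gamma=E[\Gamma\mid\xi]$. Values of $\xi$ with $k_\xi<1/4$ contribute at most $k/4$ to $Ek_\xi=k$. By (12), so do those with $E[\|\Gamma\|^2\mid\xi]>8Kk_\xi$.

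For each remaining $\xi$, apply Theorem 3.1 to $F(\xi+\cdot)/\sqrt{k_\xi}$, with $8K$, $\gamma/2$, $R^2$ in place of $K$, $\varepsilon$, $R$. It gives $|\bar m|^2+\|\bar\Gamma\|^2\geqslant R^{-\gamma}k_\xi$. As $Y$ and $Y'$ are independent given $\xi$,
$$E\langle m,m'\rangle+E\langle\Gamma,\Gamma'\rangle=E\big(|\bar m|^2+\|\bar\Gamma\|^2\big)\geqslant\tfrac12R^{-\gamma}k. \tag{14}$$

*Step 3: projections chosen from $Y$.* Let $\ell(\Pi,\theta)$ be the least integer $\ell\geqslant1$ with $|\Pi\theta|^2\leqslant R^{-\varepsilon}w(\operatorname{rank}\Pi,\ell)$. By (11), for each fixed $\Pi$,
$$\int e^{\ell(\Pi,\theta)/2}\,d\pi(\theta)\leqslant\sum_{l\geqslant1}e^{l/2-(l-1)}<5 .$$
Draw $\theta'$ from the posterior law of $\theta$ given $Y'$, using fresh randomness. Then $\theta'\sim\pi$, and $I(Y;\theta')\leqslant Kk$ by (13).

Let $\Pi=\Pi(Y)$ be any measurable choice of a projection. The variational formula for relative entropy gives
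$$E\ell(\Pi,\theta')\leqslant2(Kk+\log5)\leqslant6Kk .$$
By the Cauchy–Schwarz inequality,
$$E|\Pi m'|^2+E\langle\Pi,\Gamma'\rangle=sE|\Pi\theta'|^2\leqslant sR^{-\varepsilon}\,w(E\operatorname{rank}\Pi,\,6Kk).$$
Put $b=R^{-8\gamma}$ and recall that $sR^{-\varepsilon}\leqslant2R^{-9\gamma}$. For large $R$ and all $\mu\in(0,1]$ we conclude that
$$E\operatorname{rank}\Pi\leqslant2Kk/\mu^2\quad\Longrightarrow\quad E|\Pi m'|^2+E\langle\Pi,\Gamma'\rangle\leqslant bk/\mu. \tag{15}$$

*Step 4: an upper bound for the correlation.* Take for $\Pi$ the projection onto the span of $m$. Then (15) with $\mu=1$ gives
$$E\langle m,m'\rangle=E\langle m,\Pi m'\rangle\leqslant\sqrt b\,k. \tag{16}$$

Let $\Pi_\mu$ be the spectral projection of $\Gamma$ for $(\mu,\infty)$. By (12), it satisfies the hypothesis of (15). Gaussian integration by parts gives $\Pi_1\bar\Gamma=E[\Pi_1m'(Z')^T\mid\xi,Y]$. By Bessel's inequality, $E\|\Pi_1\bar\Gamma\|^2\leqslant E|\Pi_1m'|^2\leqslant bk$. Therefore
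$$E\langle\Gamma\Pi_1,\Gamma'\rangle=E\langle\Gamma,\Pi_1\bar\Gamma\rangle\leqslant\sqrt{2Kb}\,k. \tag{17}$$

Finally, $\Gamma-\Gamma\Pi_1\preceq\int_0^1\Pi_\mu\,d\mu$ and $\Gamma'\succeq0$. Using (12) and (15), and splitting the integral at $\mu=R^{-3}$, we get
$$E\langle\Gamma-\Gamma\Pi_1,\Gamma'\rangle\leqslant\int_0^1\min(R^2,bk/\mu)\,d\mu\leqslant R^{-1}+3bk\log R. \tag{18}$$
The sum of (16)–(18) is at most $C_\varepsilon R^{-4\gamma}k$. For large $R$ this contradicts (14). □

We now pass from one projection for each prior to one library for all alternatives.

**Theorem 4.1.** *Let $R\geqslant2$, and let $\Theta$ be a subset of the ball $\{|\theta|^2\leqslant R\}$ of a real Hilbert space. Suppose that $D_\pi(1)\geqslant1/2$ for every finitely supported prior $\pi$ on $\Theta$. Then for each $\varepsilon\in(0,1]$ there is a finite library with $\|\theta\|_{\mathcal V}^2\geqslant c_\varepsilon R^{-\varepsilon}$ for all $\theta\in\Theta$.*

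By Pinsker's inequality, the hypothesis on $D_\pi$ holds whenever $0$ can be tested against $\Theta$ in standard Gaussian noise with both errors at most $1/4$.

*Proof.* Let $\eta=c_{\varepsilon/2}R^{-\varepsilon/2}\leqslant1$ be the factor from Lemma 4.1, and put $R_1=R/\eta$. Consider pairs $(\Pi,\ell)$ with $d=\operatorname{rank}\Pi\geqslant1$ and $w(d,\ell)\leqslant R_1$. They satisfy $\ell\leqslant R_1$ and $d\leqslant R_1^2$. Every pair supplied by Lemma 4.1 is of this kind. Set
$$\varphi_\theta(\Pi,\ell)=\chi\Big(\frac{|\Pi\theta|^2}{\eta\,w(d,\ell)}\Big),\qquad \chi(x)=\min\{1,(2x-1)_+\}.$$

*Step 1: finite subsets.* Let $\Theta'\subset\Theta$ be finite. For each prior $\pi$ on $\Theta'$, Lemma 4.1 gives a pair with $e^\ell\int\varphi_\theta\,d\pi>1$. By the minimax theorem there is a finitely supported law $\nu$ on pairs with $\int e^\ell\varphi_\theta\,d\nu\geqslant1/2$ for all $\theta\in\Theta'$. Let $\nu_\ell$ be its conditional law given $\ell$, for levels $\ell$ of positive mass. Then each $\theta\in\Theta'$ has a level $\ell$ with $\int\varphi_\theta\,d\nu_\ell\geqslant e^{-\ell}/2$.

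Draw $M_\ell=\lceil100R_1^2e^{2\ell}\rceil$ independent projections $\Pi_{\ell i}$ from $\nu_\ell$, and denote their ranks by $d_{\ell i}$. Let $\epsilon_i$ be independent random signs. The function $\chi$ is 2-Lipschitz, $|\Pi\theta|^2=\langle\Pi,\theta\otimes\theta\rangle$, and $\|\Pi\|=\sqrt d\leqslant w(d,\ell)$. So symmetrization and the contraction principle [17] give
$$E\max_{\theta\in\Theta'}\Big(\int\varphi_\theta\,d\nu_\ell-\frac1{M_\ell}\sum_i\varphi_\theta(\Pi_{\ell i},\ell)\Big)\leqslant\frac{4R_1}{M_\ell}E\Big\|\sum_i\frac{\epsilon_i\Pi_{\ell i}}{w(d_{\ell i},\ell)}\Big\|\leqslant\frac{4R_1}{\sqrt{M_\ell}}<\frac{e^{-\ell}}2 .$$
For each level fix a sample for which this maximum is less than $e^{-\ell}/2$. With $G_{\ell i}=\Pi_{\ell i}$, every $\theta\in\Theta'$ then satisfies
$$\langle\theta,G_{\ell i}\theta\rangle\geqslant\tfrac12\eta\,w(d_{\ell i},\ell)\quad\text{for some }\ell\leqslant R_1,\ i\leqslant M_\ell. \tag{19}$$
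On unused levels take $G_{\ell i}=0$ and $d_{\ell i}=1$.

*Step 2: compactness.* Consider all arrays $(G_{\ell i},d_{\ell i})$, indexed by $\ell\leqslant R_1$ and $i\leqslant M_\ell$, of operators $0\preceq G_{\ell i}\preceq\mathrm{Id}$ and positive integers with $\operatorname{tr}G_{\ell i}\leqslant d_{\ell i}\leqslant R_1^2$. They form a compact set in the weak operator topology, because the trace is lower semicontinuous on positive operators. For each $\theta$, condition (19) defines a closed subset. By Step 1 these subsets have the finite intersection property. Hence one array satisfies (19) for all $\theta\in\Theta$.

*Step 3: return to subspaces.* Let $(G,d)$ be an entry of this array at level $\ell$, and let $\mu_1\geqslant\mu_2\geqslant\dots$ be the eigenvalues of $G$. Let $P_r$ project onto the span of the first $r$ eigenvectors. Then $G=\sum_r\omega_rP_r$, where $\omega_r=\mu_r-\mu_{r+1}\geqslant0$, $\sum\omega_r\leqslant1$ and $\sum r\omega_r\leqslant d$. The Cauchy–Schwarz inequality gives $\sum\omega_rw(r,\ell)\leqslant w(d,\ell)$. Thus the inequality in (19) for this entry implies
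$$|P_r\theta|^2\geqslant\tfrac12\eta\,w(r,\ell)$$
for some $r$, and necessarily $r\leqslant4R_1^2$.

Form a library from the ranges of all $P_r$ with $r\leqslant4R_1^2$, over all entries, listed by increasing level. A space of level $\ell$ receives an index $j\leqslant CR_1^4e^{2\ell}$, so $\ell_j\leqslant C'\ell\log R_1$, with absolute constants. Therefore $\|\theta\|_{\mathcal V}^2\geqslant\eta/(2C'\log R_1)\geqslant c_\varepsilon R^{-\varepsilon}$ on $\Theta$. □

**Theorem 4.2.** *Fix $\mathbb Q$, $p\in(0,1)$ and $\varepsilon\in(0,1]$. For every $n$-testable set $\Theta$ there is a finite library $\mathcal V$ in $\mathcal L_2(\mathbb Q)$ such that*
$$\|h\|_{\mathcal V}^2\geqslant c_\varepsilon\,p(1-p)\,n^{-1-\varepsilon}\qquad\text{for all }h\in\Theta. \tag{20}$$
*Consequently, test (3) with this library has level $\alpha$ under $\mathcal H$ and power at least $1-\beta$ on $\Theta$ when it uses at least*
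$$\frac{C_\varepsilon\log(e/\alpha)}{\beta\,p(1-p)}\;n^{1+\varepsilon}$$
*pairs.*

*Proof.* Write $v=p(1-p)$, and let $\pi$ be a finitely supported prior on $\Theta$. We compare a pair with a Gaussian observation $\sqrt{2/v}\,h+Z$ in the span of the support of $\pi$. The argument is the usual tensorization of the "less noisy" order (see [18]).

We have $d\mathbb P_h/d\mathbb P_0=1+(\delta-p)h(x)/v$. Under any prior with mean $\bar h$, one pair has law $\mathbb P_{\bar h}$, and
$$\mathrm{KL}(\mathbb P_{\bar h}\,\|\,\mathbb P_0)\leqslant\chi^2(\mathbb P_{\bar h}\,\|\,\mathbb P_0)=|\bar h|^2/v .$$
The relative entropy of any law with respect to the standard Gaussian is at least half the squared norm of its mean. For the Gaussian observation this lower bound is also $|\bar h|^2/v$.

Replace the $n$ pairs by Gaussian observations one at a time. At each replacement, use the chain rule and apply the preceding comparison to the posterior given the other $n-1$ observations. It shows that the relative entropy of the mixture with respect to the null law does not decrease. By sufficiency of the sum of the Gaussian observations,
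$$\mathrm{KL}\Big(\int\mathbb P_h^n\,d\pi\,\Big\|\,\mathbb P_0^n\Big)\leqslant D_{\tilde\pi}(1),$$
where $\tilde\pi$ is the law of $\theta=\sqrt{2n/v}\,h$.

Since $\Theta$ is $n$-testable, Pinsker's inequality shows that the left side is at least $1/2$. Also $|h|^2\leqslant\operatorname{var}\delta_1=v$, so $|\theta|^2\leqslant2n$. Theorem 4.1 with $R=2n$ gives (20). The last assertion follows from Theorem 2.1. □

**Remark 4.1.** The factor $R^{-\varepsilon}$ in Theorem 4.1 cannot be replaced by a constant. Let $x\in\mathbb R^N$ have independent coordinates, equal to $\pm1$ with probability $q/2$ each and to $0$ otherwise, where $q=1/(\sqrt N\log N)$. Their squared subgaussian norm is $O(1/\log N)$. For any library, the Hanson–Wright inequality [19] gives
$$|\Pi_jx|^2\leqslant qd_j+Cw_j/\log N\leqslant(C+1)w_j/\log N$$
outside an event of probability $2e^{-3\ell_j}$. These probabilities sum to less than $1/2$.

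Let $\Theta$ consist of the vectors $C_1\sqrt{\log\log N}\,x$, where $x\in\{0,\pm1\}^N$ has between $Nq/2$ and $2Nq$ nonzero coordinates. For large $N$, every library has $\min_\Theta\|\theta\|_{\mathcal V}^2=O(\log\log N/\log N)$. On the other hand, for $s<\sqrt N$ the $s$-sparse vectors with $|\theta|^2\geqslant C_2s\log(1+N/s^2)$ can be detected with both errors at most $1/4$ [20]. So $\Theta$ satisfies the hypothesis of Theorem 4.1 if $C_1$ is large. We do not know whether a power of $\log R$ always suffices in place of $R^\varepsilon$.

## 5. Separation rates for arbitrary classes of functions

**Theorem 5.1.** *For every $\mathbb Q$, every $p\in(0,1)$, every class $\mathcal F\subset\mathcal L_1(\mathbb Q)$, all $n\geqslant4$ and all $\varepsilon\in(0,1]$,*
$$c_\varepsilon\,p(1-p)\,n^{-\varepsilon}\rho_n(\mathcal F)\leqslant r_n(\mathcal F)\leqslant63\,\rho_n(\mathcal F).$$

*Proof.* Suppose that the inclusion in (2) holds for $r$ and $\mathcal V$. Since $\mathbb Qh=0$ and $\|h\|_\infty\leqslant1$,
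$$\|\Lambda\|_{\mathcal F}\leqslant r+r\sqrt n\,\|h\|_{\mathcal V}. \tag{21}$$
If $\|\Lambda\|_{\mathcal F}\geqslant63r$, then $n\|h\|^2_{\mathcal V}\geqslant62^2>1600\log(4e)$. Theorem 2.1 with $\alpha=\beta=1/4$ gives the upper bound.

Conversely, let $\{h:\|\Lambda\|_{\mathcal F}\geqslant r\}$ be $n$-testable. Take the library from Theorem 4.2, and let $\kappa^2$ be the right side of (20). Write $v=p(1-p)$. Every centered function $g$ with $\|g\|_\infty\leqslant v$ defines a law $\mathbb P_g$. If moreover $\|g\|_{\mathcal V}<\kappa$, then (20) forces $\sup_{\mathcal F}|\mathbb Q(fg)|<r$. By homogeneity, for all $f\in\mathcal F$ and all bounded centered $g$,
$$\mathbb Q(fg)\leqslant\frac rv\|g\|_\infty+\frac r\kappa\|g\|_{\mathcal V}.$$

The right side is the value at $g$ of the support function of the convex set $\mathbb R+(r/v)\mathbb B_1+(r/\kappa)\operatorname{co}(\mathcal V)$. That support function is infinite when $\mathbb Qg\ne0$. By the Hahn–Banach theorem, $\mathcal F$ lies in the $\mathcal L_1$-closure of this set. Hence
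$$\mathcal F\subset\mathbb R+(2r/v)\mathbb B_1+(r/\kappa)\operatorname{co}(\mathcal V),$$
and $\rho_n(\mathcal F)\leqslant r\max\{2/v,\,1/(\kappa\sqrt n)\}\leqslant C_\varepsilon n^\varepsilon r/v$. □

In particular, for fixed $\mathbb Q$ and $p$, we have $r_n(\mathcal F)\leqslant n^{-1/2+o(1)}$ if and only if $\rho_n(\mathcal F)\leqslant n^{-1/2+o(1)}$. One sequential procedure attains the rate, with the same loss, at all sample sizes simultaneously.

**Corollary 5.1.** *Given $\mathbb Q$, $\mathcal F\subset\mathcal L_1(\mathbb Q)$ and $\alpha\in(0,1)$, there is a sequential test with the following properties. Under $\mathcal H$, whatever the marginals, the probability that it ever rejects is at most $\alpha$. For every $n\geqslant4$, it rejects by time $n$ with $\mathbb P_h$-probability at least $1-\beta$ whenever*
$$\|\Lambda\|_{\mathcal F}>C(\varepsilon,\alpha,\beta,p)\,n^\varepsilon r_n(\mathcal F).$$

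*Proof.* By (2), $\rho_n\leqslant\rho_{n'}\leqslant\sqrt{n/n'}\,\rho_n$ for $n'\leqslant n$. If these numbers vanish, then $\mathcal F$ consists of constants. If they are infinite, so is $r_n$. In both cases the power requirement is vacuous.

Otherwise, at time $2^i$, $i\geqslant2$, apply test (3) at level $\alpha/(i(i-1))$, with a library that realizes the inclusion in (2) for $r=2\rho_{2^i}$. The levels sum to $\alpha$. Let $2^i\leqslant n<2^{i+1}$. By (4) and (21), the test at time $2^i$ has power at least $1-\beta$ when $\|\Lambda\|_{\mathcal F}\geqslant C(\alpha,\beta)\sqrt{\log i}\,\rho_n$. Theorem 5.1 completes the proof. □

Theorem 5.1 also shows how much metric entropy is compatible with a given rate. Let $\mathcal N(u)$ be the least number of $\mathcal L_1(\mathbb Q)$-balls of radius $u$ that cover $\mathcal F$.

**Corollary 5.2.** *Fix $\mathbb Q$ and $p$. If $\mathcal F$ is bounded in $\mathcal L_1(\mathbb Q)$ and $r_n(\mathcal F)\leqslant n^{-a+o(1)}$ for some $a>0$, then $\log\mathcal N(u)\leqslant u^{-2/a+o(1)}$ as $u\to0$. In particular, the rate $n^{-1/2}$ requires an entropy exponent of at most $4$.*

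*Proof.* Fix $a'\in(0,a)$. For large $n$, Theorem 5.1 gives the inclusion in (2) with $r=n^{-a'}$. We use Maurey's sampling method. Write an element of $\operatorname{co}(\mathcal V)$ as a finite convex combination $\sum t_jf_j$, with $t_j>0$, $f_j\in V_j$ and $|f_j|^2\leqslant1/w_j$. The terms with $w_j>n$ have total norm at most $n^{-1/2}$.

Keep each of the other terms independently with probability $q_j=\min(1,nt_j/w_j)$, and divide it by $q_j$. The mean squared error is at most $1/n$. The set $J$ of retained indices satisfies $E\sum_Jw_j\leqslant n$. So some outcome has squared error at most $3/n$ and $\sum_Jw_j\leqslant3n$.

Such a set $J$ has $\sum_Jd_j\leqslant9n^2$ and $\sum_J\ell_j\leqslant3n$. There are at most $e^{6n}\prod_j(1+e^{-2\ell_j})\leqslant2e^{6n}$ of these sets. Hence every $f\in\mathcal F$ is within $4r$ in $\mathcal L_1$ of one of at most $2e^{6n}$ spaces of dimension at most $9n^2+1$. The volume bound in each space gives $\log\mathcal N(5r)=O(n^2\log n)$. Finally let $a'\uparrow a$. □

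**Remark 5.1.** Suppose that the $\mathbb Q$-Brownian bridge is bounded on $\mathcal F\subset\mathcal L_2(\mathbb Q)$, as it is under the entropy condition of [1]. Talagrand's theorem [10] places the centered functions of $\mathcal F$ in the closed convex hull of a sequence with $|f_j|=O(\ell_j^{-1/2})$. Thus $\rho_n=O(n^{-1/2})$, with a library of lines.

Spaces of growing dimension give more. Take centered orthonormal functions $e_i$ and the ellipsoid $\mathcal F=\{\sum_ii^{-s}c_ie_i:\sum c_i^2\leqslant1\}$. The bridge is unbounded on it for $s\leqslant1/2$. For $V_j=\operatorname{span}\{e_i:2^{j-1}\leqslant i<2^j\}$, however, $\sum_j2^{-sj}\sqrt{w_j}<\infty$ whenever $s>1/4$, and then $\rho_n=O(n^{-1/2})$. This threshold is familiar from Gaussian ellipsoid problems [6]. If the $e_i$ are Rademacher functions, Khinchin's inequality shows that the $\mathcal L_1$-entropy exponent of $\mathcal F$ equals its $\mathcal L_2$-entropy exponent $1/s$. Hence the number $4$ in Corollary 5.2 cannot be lowered.
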